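# A Short Proof of the Optimization Error Bound for Discretized Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Toulis [Tou19] bounds the expected optimization error of a discretized diffusion whose invariant law is the Gibbs measure of a Lipschitz, possibly non-convex, objective. The diffusion has Lipschitz coefficients and is uniformly or distantly dissipative. The discretization has bounded moments and a given strong local error.

We give a short, self-contained proof of this bound. The main simplification is to compare the Gibbs measure with a rescaled copy of itself. One use of Jensen's inequality then replaces the entropy and Laplace estimates of earlier proofs, with the same constant. One coupling handles both dissipativity conditions, and one recursion handles both discretization and mixing.

The printed theorem needs two corrections, and we show by example that they are necessary. The rate $m$ in its first term must be replaced by $(1-e^{-m\eta})/\eta$, where $\eta$ is the step size. Also, the constants $\alpha,\beta$ in its last term need not exist under distant dissipativity. We prove the last term as printed whenever its constants exist, and give an alternative that needs only a first moment.

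# Chapter 1: Introduction

A diffusion that spends most of its time near the minimizers of a function can be simulated and used as an optimizer. This paper is about how little is needed to prove that the method works.

## 1.1 Diffusions as Optimizers

Let $f:\mathbb R^d\to\mathbb R$ have a global minimizer $x^*$. One chooses a diffusion $Z_t$ with invariant density $p\propto e^{-\gamma f}$ and approximates it by a Markov chain $X_n$.

The main result of [Tou19], its Theorem 2, bounds $E[f(X_N)]-f(x^*)$ by a discretization term, a mixing term and a temperature term. It rests on Theorem 1 there, a weak error bound that is uniform in time. We prove both, with the corrections described in the abstract, and keep their numbers.

## 1.2 Earlier Proofs

The shortest proof known to us combines three arguments.

1. Dissipativity gives exponential Wasserstein decay. The explicit rate quoted in [Tou19] comes from [Ebe16, Wan16, GDVM16]. It uses a concave distance built from nested integrals and an auxiliary radius.
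2. A telescoping sum turns local error into global error. This is Milstein's method [Mil94]. Its shortest Wasserstein form is [RS18, Theorem 3.1].
3. The temperature term is written as an entropy minus a log-partition function. The entropy is bounded by the maximum-entropy property of the Gaussian, and the partition function by a Laplace estimate [RRT17, EMS18]. Recent work still relies on this estimate [NRRV26].

The thesis imports the third argument and the distant case of the first without proof.

## 1.3 Summary of Contributions

1. (Chapter 3) We treat both dissipativity conditions in one calculation, using a weight with a closed-form derivative. A second weight recovers the explicit constants quoted in [Tou19]. The coupling itself is the standard one.
2. (Chapter 4) We obtain the discretization and mixing terms from one scalar recursion. This reorganizes the telescoping argument. Taken alone, it is about as long as the proof in [RS18].
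3. (Chapter 5) We replace the third argument by a change of variables and Jensen's inequality. No entropy, partition function or Gaussian integral is evaluated. This is the main saving.
4. (Chapter 6) We prove the optimization bound, and a version that needs neither a second moment of $p$ nor a second derivative of $f$.

## 1.4 Layout

Chapter 2 fixes the setting. Chapters 3–5 are independent of one another, and Chapter 6 combines them. Section 3.3 and the examples in Chapter 6 are not needed for the proof of the theorem.

# Chapter 2: Preliminaries

## 2.1 The Diffusion and its Discretization

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The Lipschitz constants of $g$ and $\nabla g$ are $M_1(g)$ and $M_2(g)$, and $\nu(g)=\int g\,d\nu$. The diffusion is

$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,$$

with generator $\mathcal A$ and semigroup $P_tg(x)=E^x[g(Z_t)]$.

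**Condition 1.** *The coefficients $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are Lipschitz.*

We assume Condition 1 throughout. The discretization is a Markov chain $X_n$ with $X_0=x_0$ and step size $\eta>0$. We put $T=N\eta$.

**Condition 2 (Local error and moments).** *From every starting point $x$, one step of the chain can be coupled with $Z_\eta$ so that*

$$E^x\|Z_\eta-X_1\|\le C(1+\|x\|)\,\eta^{k+1}.$$

*Moreover, $E[1+\|X_n\|]\le M$ for all $n$.*

This is the form in which [Tou19] uses its moment bound.

## 2.2 Standard Tools

Besides Itô's and Dynkin's formulas, we use four textbook facts [KS91, RY99].

- An SDE whose coefficients are locally Lipschitz on an open set, with linear growth, has a unique solution until it reaches the boundary of that set.
- Under Condition 1, every solution of an SDE with drift $b$ and covariance $\sigma\sigma^T$ has the law of $Z$ with the same starting point.
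- The integral of a predictable orthogonal matrix against a Wiener process is a Wiener process (Lévy).
- Itô's formula holds for a $C^1$ function of one variable whose second derivative is continuous except for one jump. At the jump we use the left derivative. This follows from the Itô–Tanaka and occupation time formulas.

## 2.3 Dissipativity and the Second Moment

**Condition 3 ($\alpha,\beta$ dissipativity).** *For some $\alpha,\beta>0$ and all $x$, $\ \mathcal A\|x\|^2\le-\alpha\|x\|^2+\beta$.*

The following standard fact is the only use we make of this condition.

**Lemma 1.** *Under Condition 3, an invariant law $p$ satisfies $p(\|\cdot\|^2)\le\beta/\alpha$.*

**Proof** Dynkin's formula gives $E^x\|Z_t\|^2\le e^{-\alpha t}\|x\|^2+\beta/\alpha$. By invariance,

$$p\big(n\wedge\|\cdot\|^2\big)\le\int n\wedge\big(e^{-\alpha t}\|x\|^2+\beta/\alpha\big)\,p(dx).$$

Let $t\to\infty$ and then $n\to\infty$. □

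# Chapter 3: Wasserstein Rate

## 3.1 Two Conditions in One Form

The diffusion has *Wasserstein rate* $Ke^{-mt}$, with $m>0$, if for all $x,y,t$ its laws at time $t$ from $x$ and from $y$ admit a coupling with mean distance at most $Ke^{-mt}\|x-y\|$.

**Condition 4 (Uniform dissipativity).** *For some $k_0>0$ and all $x,y$,*

$$2\langle b(x)-b(y),x-y\rangle+\|\sigma(x)-\sigma(y)\|_F^2\le-k_0\|x-y\|^2 .$$

Taking $y=0$ gives $\mathcal A\|x\|^2\le-k_0\|x\|^2+O(1+\|x\|)$, so Condition 4 implies Condition 3.

For $x\ne y$ and a matrix function $\tilde\sigma$, put $r=\|x-y\|$, $v=(x-y)/r$ and $\Delta=\tilde\sigma(x)-\tilde\sigma(y)$. Consider the inequality

$$2\langle b(x)-b(y),x-y\rangle+\|\Delta\|_F^2-\|\Delta^Tv\|^2\le\kappa(r)\,r^2. \tag{1}$$

**Condition 5 (Distant dissipativity).** *There are $R,L\ge0$, $K_0>0$ and $0<s<1/\sup_x\|\sigma(x)^{-1}\|_{op}$ such that (1) holds for all $x\neq y$ with*

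$$\tilde\sigma=(\sigma\sigma^T-s^2I)^{1/2},\qquad \kappa(r)=\begin{cases}s^2L,&r\le R,\\-s^2K_0,&r>R.\end{cases}$$

Condition 4 also gives (1), with $s=0$, $\tilde\sigma=\sigma$ and $\kappa\equiv-k_0$. In both cases $\tilde\sigma\tilde\sigma^T+s^2I=\sigma\sigma^T$, and $\tilde\sigma$ is locally Lipschitz with linear growth. Under Condition 5 this is because $\sigma\sigma^T-s^2I$ is positive definite, and the square root is smooth on such matrices.

## 3.2 The Rate

We reflect the isotropic part of the noise [LR86] and synchronize the rest [PW06, Wan16]. Concave weights go back to [CW97]. Ours is the scale function of a one-dimensional diffusion, a familiar choice in that literature.

**Lemma 2.** *The diffusion has Wasserstein rate $Ke^{-mt}$, where*

- *under Condition 4, $K=1$ and $m=k_0/2$;*
- *under Condition 5, $K=e^{(L+K_0)R^2/8}$ and $m=s^2K_0/(2K)$.*

**Proof** We use a concave function $\varphi$ such that

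$$\varphi(0)=0,\qquad \tfrac1K\le\varphi'\le1,\qquad 2s^2\varphi''(r)+\tfrac12\kappa(r)\,r\varphi'(r)\le-m\varphi(r). \tag{2}$$

Under Condition 4, take $\varphi(r)=r$. Under Condition 5, take

$$\varphi'(r)=\exp\big(-(L+K_0)(r\wedge R)^2/8\big).$$

On both sides of $R$, the left side of the last inequality in (2) then equals $-\frac12s^2K_0\,r\varphi'(r)$. Since $r\varphi'(r)\ge r/K\ge\varphi(r)/K$, (2) holds.

Let $W,B$ be independent Wiener processes. Starting from $x\ne y$, solve

$$\begin{aligned}dY&=b(Y)\,dt+\tilde\sigma(Y)\,dW+s\,dB,\\ dY'&=b(Y')\,dt+\tilde\sigma(Y')\,dW+s(I-2vv^T)\,dB,\end{aligned}$$

where $r,v,\Delta$ are evaluated at $(Y,Y')$. Do this until the meeting time $\tau$, and set $Y'=Y$ afterwards. By Section 2.2 the construction is well defined, and both processes are copies of the diffusion.

Before $\tau$, Itô's formula gives

$$dr=\Big(\langle b(Y)-b(Y'),v\rangle+\frac{\|\Delta\|_F^2-\|\Delta^Tv\|^2}{2r}\Big)dt+v^T\Delta\,dW+2s\,v^TdB .$$

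The drift is at most $\frac12\kappa(r)r$ by (1), and the quadratic variation grows at rate at least $4s^2$. Since $\varphi'>0\ge\varphi''$, (2) makes $e^{mt}\varphi(r_t)$ a nonnegative local supermartingale on $[0,\tau)$. It vanishes from $\tau$ on. Localization and Fatou's lemma give

$$E[r_t]\le K\,E[\varphi(r_t)]\le Ke^{-mt}\varphi(r_0)\le Ke^{-mt}\|x-y\|. \qquad\square$$

## 3.3 Recovering the Quoted Constants

Lemma 5 of [Tou19] quotes a sharper rate under Condition 5. We recover it with a simplified form of Eberle's weight [Ebe16], which has no nested integral in its derivative and no auxiliary radius.

**Proposition 1.** *Under Condition 5, put $\theta=LR^2/8$. The diffusion has Wasserstein rate $2e^{\theta}e^{-s^2\lambda t/2}$ for some $\lambda>0$ with*

$$\frac1\lambda\le\begin{cases}\dfrac{e-1}{2}R^2+\dfrac e{K_0},&\theta\le1,\\[2mm] \dfrac{\sqrt{2\pi}}{R\sqrt L}\Big(\dfrac4L+\dfrac1{K_0}\Big)e^{\theta},&\theta>1.\end{cases}$$

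Each bound is at most the corresponding one in [Tou19, Lemma 5].

**Proof** Lemma 2 covers $R=0$. For $R>0$, put

$$\psi(r)=e^{-Lr^2/8},\qquad A=\int_0^R\psi,\qquad J=\int_0^R\frac1\psi,\qquad \frac1\lambda=\frac{AJ}2+\frac{Ae^\theta}{K_0R}.$$

Define $g(r)=1-\frac{\lambda A}4\int_0^r\frac1\psi$, and let $\varphi(0)=0$ and $\varphi'(r)=(\psi g)(r\wedge R)$. The definition of $\lambda$ gives

$$g(R)\ge\tfrac12,\qquad g(R)\ge\frac{\lambda Ae^\theta}{K_0R}.$$

Hence $\varphi$ is concave, $\frac12e^{-\theta}\le\varphi'\le1$, and $\varphi(r)\le A\max(1,r/R)$. Therefore

$$\begin{aligned}4\varphi''+Lr\varphi'&=-\lambda A\le-\lambda\varphi&&(r\le R),\\ 4\varphi''-K_0r\varphi'&=-K_0re^{-\theta}g(R)\le-\lambda Ar/R\le-\lambda\varphi&&(r>R).\end{aligned}$$

This is (2) with $K=2e^\theta$ and $m=s^2\lambda/2$, so the coupling in Lemma 2 gives the rate. The bounds on $1/\lambda$ follow from

$$A\le\min\big(R,\sqrt{2\pi/L}\big),\qquad J\le\int_0^Re^{\theta r/R}dr=R\,\frac{e^\theta-1}{\theta},$$

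where both upper bounds are read as $R$ when $L=0$. □

# Chapter 4: Global Weak Error

When $K>1$, one step of the diffusion need not reduce the error. It does reduce an exponentially weighted supremum of future errors. This is the usual renorming device of semigroup theory.

Define

$$m_\eta=\frac{1-e^{-m\eta}}{\eta},\qquad\text{so that}\qquad \frac1m\le\frac1{m_\eta}\le\frac1m+\eta .$$

**Theorem 1.** *Let $f$ be Lipschitz, let the diffusion have Wasserstein rate $Ke^{-mt}$, and assume Condition 2. For every $N$ and every law $\nu$ with a finite first moment,*

$$\big|E[f(X_N)]-\nu(P_Tf)\big|\le CKMM_1(f)\frac{\eta^k}{m_\eta}+KM_1(f)\,e^{-mT}\,\nu(\|\cdot-x_0\|).$$

*In particular, $\nu=\delta_{x_0}$ gives $\big|E^{x_0}[f(X_N)-f(Z_T)]\big|\le CKMM_1(f)\,\eta^k/m_\eta$.*

**Proof** Put $u_t=P_tf$. Applying $f$ to the coupled pair in the definition of the rate gives $M_1(u_t)\le KM_1(f)e^{-mt}$. Let

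$$D_n=\sup_{t\ge0}\;e^{mt}\,\big|E[u_t(X_n)]-\nu(u_{t+n\eta})\big| .$$

Then $D_0\le KM_1(f)\,\nu(\|\cdot-x_0\|)$. Conditioning on $X_n$, and using Condition 2 with $P_\eta u_t=u_{t+\eta}$, we get

$$e^{mt}\,\big|E[u_t(X_{n+1})]-E[u_{t+\eta}(X_n)]\big|\le CKMM_1(f)\,\eta^{k+1}.$$

The triangle inequality now gives

$$D_{n+1}\le e^{-m\eta}D_n+CKMM_1(f)\,\eta^{k+1}.$$

Hence $D_N\le e^{-mT}D_0+CKMM_1(f)\,\eta^k/m_\eta$. Take $t=0$ in $D_N$. □

The thesis prints $m$ in place of $m_\eta$. Its last step uses $1/(1-e^{-m\eta})\le1/(m\eta)$, which holds in the opposite direction. Section 6.2 shows that the printed constant can fail.

The correction loses nothing else. Since $m_\eta\le m$, the function $Ke^{-m_\eta t}$ is also a Wasserstein rate. With that rate, the inequalities of both theorems hold exactly as printed.

# Chapter 5: Expected Sub-Optimality

## 5.1 Rescaling the Gibbs Measure

Shrinking a sample from $p$ toward $x^*$ brings its objective value close to $f(x^*)$. The next lemma says that this can gain no more than the logarithm of the volume ratio, divided by $\gamma$.

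**Lemma 3.** *Let $f$ be Lipschitz, and let $Z\sim p\propto e^{-\gamma f}$ have a finite first moment. For every $a\in\mathbb R^d$ and $\rho>0$,*

$$E[f(Z)]\le E[f(a+\rho Z)]+\frac d\gamma\log\frac1\rho .$$

**Proof** By a change of variables and Jensen's inequality,

$$\rho^{-d}=\int p(a+\rho z)\,dz=E\big[e^{\gamma(f(Z)-f(a+\rho Z))}\big]\ge e^{\gamma E[f(Z)-f(a+\rho Z)]}. \qquad\square$$

This is the classical Gibbs–Bogoliubov variational inequality, with an affine image of $p$ as the trial measure. For convex $f$, taking $a=(1-\rho)x^*$ and letting $\rho\uparrow1$ gives the known bound $p(f)-f(x^*)\le d/\gamma$ (see [KV06, BM11]). We have not seen this trial measure used for the non-convex bound below.

## 5.2 Two Choices of Scale

Put $d_0=p(\|\cdot-x_0\|)$. This is the $L^1$-Wasserstein distance from $\delta_{x_0}$ to $p$.

**Proposition 2.** *In the setting of Lemma 3, let $x^*$ minimize $f$. Then*

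$$p(f)-f(x^*)\le S_1:=\frac d\gamma\log\frac{e\gamma M_1(f)\,d_0}{d}.$$

*If also $M_2(f)<\infty$ and $p(\|\cdot\|^2)\le\beta/\alpha$, then*

$$p(f)-f(x^*)\le S_2:=\frac d{2\gamma}\Big[\log\frac{2\gamma}d+\log\frac{e\beta M_2(f)}{2\alpha}\Big].$$

**Proof** For the first bound, take $a=x^*-\rho x_0$. Then $E[f(a+\rho Z)]\le f(x^*)+\rho M_1(f)d_0$. Apply Lemma 3 with $\rho=d/(\gamma M_1(f)d_0)$.

For the second, take $a=x^*$. Since $\nabla f(x^*)=0$, we have $E[f(a+\rho Z)]\le f(x^*)+\rho^2M_2(f)\beta/(2\alpha)$. Apply Lemma 3 with $\rho^2=d\alpha/(\gamma\beta M_2(f))$. □

# Chapter 6: Optimization Error

## 6.1 The Main Theorem

**Theorem 2.** *Let $f$ be Lipschitz with global minimizer $x^*$. Suppose that $p\propto e^{-\gamma f}$ is invariant for the diffusion. Assume Conditions 1 and 2, and either Condition 4 or Condition 5.*

*Then the diffusion has a Wasserstein rate $Ke^{-mt}$. For every such rate and every $N$,*

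$$E[f(X_N)]-f(x^*)\le CKMM_1(f)\frac{\eta^k}{m_\eta}+KM_1(f)\,e^{-mT}d_0+S,$$

*where $S$ may be chosen as follows.*

1. *If $M_2(f)<\infty$ and Condition 3 holds, as it does under Condition 4, then $d_0<\infty$ and one may take*
$$S=\frac d{2\gamma}\Big[\log\frac{2\gamma}d+\log\frac{e\beta M_2(f)}{2\alpha}\Big].$$
2. *Whenever $d_0<\infty$, one may take*
$$S=\frac d\gamma\log\frac{e\gamma M_1(f)\,d_0}{d}.$$

**Proof** Lemma 2 provides a rate. In the first case, Lemma 1 gives $p(\|\cdot\|^2)\le\beta/\alpha$, and so $d_0<\infty$. Apply Theorem 1 with $\nu=p$, for which $\nu(P_Tf)=p(f)$, and add Proposition 2. □

The first case is the theorem of [Tou19], with the corrected rate. Its two hypotheses say only that the constants $M_2(f),\alpha,\beta$ in the printed bound exist. The rate of Proposition 1 may also be used.

## 6.2 Example: The Rate Must Be Corrected

Let $d=\gamma=1$ and $f(x)=2\log(1+x^2)$. For $c\ge1$, consider

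$$dZ_t=-cZ_t\,dt+\sqrt{c(1+Z_t^2)}\,dW_t .$$

Since $bp=\frac12(\sigma^2p)'$, the law $p\propto(1+x^2)^{-2}$ is invariant. Condition 4 holds with $k_0=c$, so $K=1$ and $m=c/2$. Condition 3 holds with $\alpha=\beta=c$.

Let each step of the chain be an exact step of the diffusion followed by a shift of $h\eta^{k+1}$, where $h>0$. Take $\eta=1$ and $x_0=0$. Then $C=h$, and

$$(EX_{n+1}^2)^{1/2}\le e^{-c/2}(EX_n^2)^{1/2}+1+h .$$

So $M$ can be chosen independently of $c$.

Let $c\to\infty$. The first two terms of the printed bound tend to zero, and the third depends on neither $c$ nor $h$. Meanwhile $E[f(Z_1)]\to p(f)$ and $E[f(X_1)]\to p(f(\cdot+h))$, which tends to infinity with $h$. For large $h$ and then large $c$, both theorems therefore fail with $m$ in place of $m_\eta$.

## 6.3 Example: Distant Dissipativity Without a Second Moment

The thesis asserts that Condition 5 implies Condition 3. Let $d=\gamma=1$ and $f(x)=\frac32\log(1+x^2)$, and consider

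$$dZ_t=-Z_t\,dt+\sqrt{2(1+Z_t^2)}\,dW_t .$$

The law $p\propto(1+x^2)^{-3/2}$ is invariant, again because $bp=\frac12(\sigma^2p)'$. In one dimension the two $\Delta$ terms in (1) cancel, so Condition 5 holds with $s=1$, $R=L=0$ and $K_0=2$.

However, $\mathcal Ax^2=2$, so no $\alpha,\beta$ exist and the printed bound is undefined. Since $d_0<\infty$, the second case of Theorem 2 still applies to any discretization satisfying Condition 2.

# Chapter 7: Conclusion

The optimization bound follows from one coupling, one recursion and one change of variables. The last step shows that a logarithmic temperature bound needs only a first moment of the Gibbs measure and a Lipschitz objective.

Lemma 3 uses only affine maps. It would be interesting to see whether maps adapted to the sublevel sets of $f$ can remove the logarithm for natural classes of non-convex objectives.
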